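\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\ax}{\ensuremath{\mathbf{AX}^{up}}}
\newcommand{\axiom}[1]{\textbf{#1}}
\newcommand{\truep}{\mathit{true}}
\newcommand{\falsep}{\mathit{false}}
\newcommand{\ev}[1]{[\![#1]\!]_M}
\renewcommand{\phi}{\varphi}

\title{A Short Completeness Proof for the Logic of Upper Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Halpern and Pucella's theorem
that their axioms for upper probability are sound and complete. The
proof writes down the linear conditions that the probability measures
in a model must meet, and eliminates the unknown probabilities. What is
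left is a finite list of instances of a single axiom.
\end{abstract}

\section{Introduction}

An agent whose uncertainty is described by a set of probability
measures can report the \emph{upper probability} of an event, the
supremum of the values that the measures give it. Not every report is
possible. Suppose that exactly one of three horses $a,b,c$ will win a
race, and that the agent reports upper probabilities $x_{ab}$,
$x_{bc}$, and $x_{ac}$ for the winner being in each of the three pairs.
Any measure $(y_a,y_b,y_c)$ in her set satisfies
\[
y_a+y_b\le x_{ab},\qquad y_b+y_c\le x_{bc},\qquad y_a+y_c\le x_{ac},
\qquad 1\le y_a+y_b+y_c .
\]
Add the first three inequalities to two copies of the last. The $y$'s
cancel, leaving $x_{ab}+x_{bc}+x_{ac}\ge 2$. They cancel because the
three events cover every outcome twice.

\citet{HP} (HP below) study a logic in which such constraints can be
expressed, using the syntax of \citet{FHM}. Their main theorem is that
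an axiom system \ax, whose key axiom concerns covers, is sound and
complete. Their proof has three stages. The first is the
characterization of upper probabilities by covers due to \citet{AL},
proved by constructing a sublinear functional and applying the
Hahn--Banach Theorem. This characterization involves infinitely many
inequalities, even on a finite space. The second stage shows that
finitely many suffice, by making covers exact, decomposing them, and
applying Dickson's Lemma. The third puts a formula in normal form and
reduces it to a system of linear inequalities.

There are other ways to carry out the second stage.
\citet[Appendix~A]{Walley} and \citet{Quaeghebeur} give finite criteria
for lower probabilities and lower previsions on finite spaces.
\citet{LBH} do the same for the closely related exact games, and
\citet{SK} determine the irredundant inequalities. These results say
more about the inequalities than we do. But a completeness proof that
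uses them for the second stage still has two tasks: it must prove a
characterization, and it must then cut it down to a finite one.

In this paper, we replace the first two stages with the calculation in
the example. We treat the upper probabilities as parameters and remove
the unknown probabilities by Fourier--Motzkin elimination. This
procedure does nothing but add inequalities, and it produces finitely
many sums. In each sum the unknowns have cancelled, and their
cancellation is precisely the statement that certain sets form a cover.
We need no separation or duality theorem, no limit, and no analysis of
minimal covers. The argument applies to any finite list of events, so
the normal forms of the third stage disappear as well. The only
auxiliary fact is the elimination lemma, whose one-paragraph proof we
include.

The ingredients are not new. The elimination method is classical
\citep[Section~12.2]{Schrijver}, and eliminating unknown probabilities
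to find constraints on known ones goes back to \citet{Boole}. The
closest argument that we know is that of \citet{AH}. In a setting with
a single measure, they use elimination with parameters to obtain a
complete set of Bell inequalities justified by propositional side
conditions. \citet{IIMM} prove completeness for an additive logic of a
single measure by carrying out elimination inside the axiom system.
Choosing one measure for each event is taken from the proof of Anger
and Lembcke's theorem given in HP, and the final appeal to reasoning
about linear inequalities is taken from \citet{FHM} and HP. Our
contribution is the observation that, for upper probabilities, the
output of elimination already consists of instances of HP's axiom.

Section~\ref{s:char} proves the characterization that we need.
Section~\ref{s:logic} recalls the logic, and Section~\ref{s:compl}
proves soundness and completeness. Section~\ref{s:dec} derives HP's
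other result, that satisfiability of formulas with integer coefficients
is NP-complete, from the same linear systems. Two propositions that play
no part in the completeness proof are proved in
Appendix~\ref{a:proofs}, and the elimination lemma is proved in
Appendix~\ref{a:fm}.

\section{Characterizing Upper Probabilities by Elimination}
\label{s:char}

We first fix terminology. An \emph{upper probability space}
$(\Omega,\Sigma,\cP)$ consists of a set $\Omega$, an algebra $\Sigma$
of its subsets, and a nonempty set $\cP$ of finitely additive
probability measures on $\Sigma$. For $A\in\Sigma$, put
$\cP^*(A)=\sup_{\mu\in\cP}\mu(A)$. We write $1_A$ for the indicator
function of $A$.

Let $A_1,\ldots,A_r$ be subsets of $\Omega$, not necessarily distinct,
and associate a real variable $x_i$ with $A_i$. A \emph{cover
inequality} for these sets is an inequality
\begin{equation}\label{e:ineq}
\sum_{i=1}^r m_ix_i-nx_j\ge k,
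\end{equation}
where $1\le j\le r$ and $m_1,\ldots,m_r,n,k$ are nonnegative integers
such that
\begin{equation}\label{e:cover}
\sum_{i=1}^r m_i1_{A_i}(w)\ge k+n1_{A_j}(w)
\quad\text{for all } w\in\Omega .
\end{equation}
In HP's terminology, (\ref{e:cover}) says that the multiset with $m_i$
copies of each $A_i$ is an $(n,k)$-cover of $(A_j,\Omega)$.

Upper probabilities satisfy every cover inequality for sets in
$\Sigma$. Indeed, taking expectations in (\ref{e:cover}) with respect
to $\mu\in\cP$ gives
\begin{equation}\label{e:sound}
k+n\mu(A_j)\le\sum_i m_i\mu(A_i)\le\sum_i m_i\cP^*(A_i),
\end{equation}
and we can take the supremum over $\mu$ on the left.

For the converse we use elimination. By a \emph{form} we mean an affine
function, with integer coefficients, of real variables
$x=(x_1,\ldots,x_r)$ and $y=(y_1,\ldots,y_N)$. A \emph{solution} of a
set of forms is a choice of values that makes all of them nonnegative.

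\begin{lemma}[Fourier--Motzkin]\label{l:fm}
For every finite set $S$ of forms, there is a finite set $T$ of forms
not involving $y$ such that
\begin{itemize}
\item[(a)] each member of $T$ is a sum of members of $S$, with
repetitions allowed, and
\item[(b)] each solution $x$ of $T$ extends to a solution $(x,y)$ of
$S$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{a:fm}.
\end{proof}

The next theorem does the work of both Theorems 2.3 and 2.4 of HP in
the completeness proof.

\begin{theorem}\label{t:char}
Let $A_1,\ldots,A_r$ be subsets of a finite nonempty set $\Omega$, with
$A_1=\Omega$. There is a finite set $C$ of cover inequalities for these
sets with the following property. If $x\in\mathbb{R}^r$ satisfies $C$
and $x_1=1$, then there is a set $\cP=\{\mu_1,\ldots,\mu_r\}$ of
probability measures on $2^\Omega$ with $\cP^*(A_i)=x_i$ for all $i$.
\end{theorem}

\begin{proof}
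Take a variable $y_w$ for each $w\in\Omega$, and write
$y(A)=\sum_{w\in A}y_w$. For $1\le j\le r$, let $S_j$ consist of the
forms
\[
x_i-y(A_i)\ \ (1\le i\le r),\qquad y(A_j)-x_j,\qquad y(\Omega)-1,\qquad
y_w\ \ (w\in\Omega).
\]
Their sum, with multiplicities $m_i$, $n$, $k$, and $c_w$ respectively,
is
\[
\Big(\sum_i m_ix_i-nx_j-k\Big)
+\sum_{w\in\Omega}\Big(c_w+k+n1_{A_j}(w)-\sum_i m_i1_{A_i}(w)\Big)y_w .
\]
If every $y_w$ has coefficient $0$, then (\ref{e:cover}) holds, because
$c_w\ge0$. So if $T_j$ is the set that Lemma~\ref{l:fm} gives for
$S_j$, then $t\ge0$ is a cover inequality for every $t\in T_j$. Let $C$
consist of these inequalities, for $j=1,\ldots,r$.

Suppose that $x$ satisfies $C$ and $x_1=1$. For each $j$, extend $x$ to
a solution $(x,y^j)$ of $S_j$, and put $\mu_j(A)=y^j(A)$. This is a
probability measure, since $y^j_w\ge0$ and $1\le y^j(\Omega)\le x_1=1$.
Moreover, $\mu_j(A_i)\le x_i$ for all $i$, with equality when $i=j$.
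Hence $\max_j\mu_j(A_i)=x_i$ for all $i$.
\end{proof}

Completeness requires only that $C$ be finite. Counting summands in the
elimination also gives a crude bound.

\begin{proposition}\label{p:bound}
In Theorem~\ref{t:char}, if $|\Omega|=N$, then the inequalities in $C$
can be taken to have $m_1+\cdots+m_r+n+k\le 2^{2^N-1}$.
\end{proposition}

In particular, let $A_1,\ldots,A_r$ list an algebra $\Sigma$ on
$\Omega$, and restrict the measures $\mu_j$ to $\Sigma$. We then recover
HP's Theorem~2.4, with $2^{2^N-1}$ as a value for their unspecified
bound $B_N$ on the size of the covers that must be checked.

\section{The Logic}
\label{s:logic}

The language, semantics, and axioms in this section are those of HP.
\emph{Propositional formulas} are built from primitive propositions and
$\truep$ using $\wedge$ and $\neg$, and $\falsep$ stands for
$\neg\truep$. A \emph{basic likelihood formula} has the shape
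\[
\theta_1l(\phi_1)+\cdots+\theta_ml(\phi_m)\ge\alpha,
\]
with $m\ge1$, the $\phi_i$ propositional, and the $\theta_i$ and
$\alpha$ real. \emph{Likelihood formulas} are built from these using
$\wedge$ and $\neg$. The other connectives and the relations
$\le,<,>,=$ are the usual abbreviations.

An \emph{upper probability structure} $M=(\Omega,\Sigma,\cP,\pi)$ is an
upper probability space together with a truth assignment $\pi(w)$ for
each state $w\in\Omega$. The set $\ev{\phi}$ of states whose assignment
satisfies $\phi$ is required to lie in $\Sigma$. Both $\Omega$ and
$\cP$ may be infinite. We write $M\models f$ if $f$ is true when each
$l(\phi)$ is read as $\cP^*(\ev{\phi})$. A formula is \emph{valid} if
it holds in all upper probability structures, and \emph{satisfiable} if
it holds in at least one.

The system \ax\ has the following axioms and rule.
\begin{description}
\item[Taut.] Likelihood formulas that are instances of propositional
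tautologies.
\item[MP.] The rule that derives $g$ from $f$ and $f\Rightarrow g$.
\item[Ineq.] Formulas obtained as follows: take a Boolean combination
of linear inequalities that is true for all real values of its
variables, and substitute a term $l(\phi_i)$ for each variable $x_i$
throughout.\footnote{Boolean combinations are allowed here just as in
\citet{FHM}. HP's completeness proof also uses \axiom{Ineq} in this
form.}
\item[L1.] $l(\falsep)=0$.
\item[L2.] $l(\truep)=1$.
\item[L3.] $l(\phi)\ge0$.
\item[L4.] $l(\phi_1)+\cdots+l(\phi_m)-nl(\phi)\ge k$, for nonnegative
integers $m,n,k$, provided that
\[
\phi\Rightarrow\bigvee_{|J|=k+n}\ \bigwedge_{i\in J}\phi_i
\qquad\text{and}\qquad
\bigvee_{|J|=k}\ \bigwedge_{i\in J}\phi_i
\]
are tautologies, where $J$ ranges over subsets of $\{1,\ldots,m\}$.
\item[L5.] $l(\phi)=l(\psi)$, provided that $\phi\Leftrightarrow\psi$
is a tautology.
\end{description}
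The list $\phi_1,\ldots,\phi_m$ in \axiom{L4} may contain repetitions.
The side condition says that every truth assignment satisfies at least
$k$ entries of the list, and at least $k+n$ entries if it satisfies
$\phi$. This is condition (\ref{e:cover}) for sets of truth
assignments.

\section{Soundness and Completeness}
\label{s:compl}

We can now prove HP's main result, their Theorem~4.2.

\begin{theorem}\label{t:main}
A likelihood formula is provable in \ax\ if and only if it is valid in
all upper probability structures.
\end{theorem}

\begin{proof}
For soundness, the side condition of \axiom{L4} gives (\ref{e:cover})
for the corresponding events in any structure, so \axiom{L4} is valid
by (\ref{e:sound}). The other axioms are valid by the definitions, and
\axiom{MP} preserves validity.

For completeness, let $f$ be valid. Let $\psi_1=\truep$, and let
$\psi_2,\ldots,\psi_r$ list, without repetition, the other formulas
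that occur as arguments of $l$ in $f$. Let $\Omega$ be the finite set of
truth assignments to the primitive propositions in $f$, and let
$A_i\subseteq\Omega$ consist of those that satisfy $\psi_i$. For a
likelihood formula $g$ built from the terms $l(\psi_i)$, let $\bar g$
be the result of replacing each $l(\psi_i)$ by $x_i$.

Take $C$ from Theorem~\ref{t:char}. Each inequality (\ref{e:ineq}) in
$C$ is, after collecting terms, $\bar g$ for an instance $g$ of
\axiom{L4}: list each $\psi_i$ exactly $m_i$ times, and take
$\phi=\psi_j$.\footnote{It does not matter whether \axiom{L4} permits
$m$, $n$, or $k$ to be $0$. Appending $\truep$ and $\psi_j$ to the list
and increasing $n$ and $k$ by one gives an instance with $m,n,k\ge1$,
whose inequality is equivalent to the old one when $x_1=1$.}
Call these instances $g_1,\ldots,g_s$, let $g_0$ be \axiom{L2}, and let
$h$ be the formula
\[
g_0\Rightarrow(g_1\Rightarrow\cdots(g_s\Rightarrow f)\cdots).
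\]

Suppose that $x\in\mathbb{R}^r$ satisfies $\bar g_0,\ldots,\bar g_s$.
Theorem~\ref{t:char} gives a set $\cP$ with $\cP^*(A_i)=x_i$ for all
$i$. Let $M=(\Omega,2^\Omega,\cP,\pi)$, where $\pi(w)$ extends $w$ by
making all other primitive propositions false. Then $l(\psi_i)$ has the
value $x_i$ in $M$. Since $f$ is valid, $M\models f$, so $x$ satisfies
$\bar f$.

Thus $\bar h$ is true for all $x\in\mathbb{R}^r$, and $h$ is an
instance of \axiom{Ineq}. As $g_0,\ldots,g_s$ are axioms, $f$ follows
by $s+1$ applications of \axiom{MP}.
\end{proof}

The derivation uses only \axiom{Ineq}, \axiom{L2}, \axiom{L4}, and
\axiom{MP}. The real coefficients of $f$ cause no difficulty, since
they never enter the elimination. Since the structures constructed are
finite, the theorem also holds if measures are required to be countably
additive.

\section{Decision Procedure}
\label{s:dec}

The systems $S_j$ also yield HP's complexity result, their Theorem~5.2.
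Here the idea is theirs: keep one measure for each propositional
formula, and give it a small support. For a likelihood formula $f$,
define $\psi_i$, $r$, $\Omega$, $A_i$, and $\bar f$ as in the proof of
Theorem~\ref{t:main}, and $S_j$ as in the proof of
Theorem~\ref{t:char}.

\begin{proposition}\label{p:small}
The formula $f$ is satisfiable if and only if there are
$x\in\mathbb{R}^r$ and $y^1,\ldots,y^r\in\mathbb{R}^\Omega$ such that
$x_1=1$, $x$ satisfies $\bar f$, each $(x,y^j)$ is a solution of $S_j$,
and each $y^j$ has at most $r$ nonzero entries.
\end{proposition}

\begin{theorem}
Satisfiability of likelihood formulas whose coefficients and constants
are integers, written in binary, is NP-complete.
\end{theorem}

\begin{proof}
The problem is NP-hard, since $l(\phi)\ge1$ is satisfiable exactly when
the propositional formula $\phi$ is. For membership in NP, guess for
each $j$ at most $r$ truth assignments outside which $y^j$ is to
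vanish. Also guess truth values for the basic likelihood formulas in
$f$, and check that they make $f$ true. The conditions of
Proposition~\ref{p:small} now form a system of weak and strict linear
inequalities of polynomial size, with integer coefficients. Replace
each strict inequality $t<\alpha$ by $t+\epsilon\le\alpha$, and
maximize the new variable $\epsilon$ subject to $\epsilon\le1$. The
system is solvable exactly when this linear program is feasible and has
a positive optimum. Linear programs with rational data can be solved in
polynomial time \citep{Khachiyan}.
\end{proof}

\section{Conclusion}

The cover axiom \axiom{L4} is what remains of the definition of upper
probability once the measures have been eliminated. This one fact
explains why the axiom suffices, why its coefficients can be integers,
and why finitely many instances are enough for each formula.

HP ask how to axiomatize conditional upper probabilities. Our argument
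does not answer this. A bound on a conditional probability reads
$y(A\cap B)\le x\,y(B)$, so the coefficients of the unknowns depend on
the parameters, and Lemma~\ref{l:fm} no longer applies.

\appendix

\section{Proofs}
\label{a:proofs}

\begin{proof}[Proof of Proposition~\ref{p:bound}]
In each member of $S_j$, each $y_w$ has coefficient $-1$, $0$, or $1$.
Suppose that, after $t$ variables have been eliminated as in
Appendix~\ref{a:fm}, every form is a sum of at most $s_t$ members of
$S_j$. Then the multipliers $a$ and $b$ in the next step are at most
$s_t$, so every form after that step is a sum of at most $2s_t^2$
members. Starting from $s_0=1$, we can therefore take $s_t=2^{2^t-1}$.
After $N$ steps, the number of summands is at most $s_N$, and it is at
least $m_1+\cdots+m_r+n+k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:small}]
Given such vectors, the last paragraph of the proof of
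Theorem~\ref{t:char} yields a set $\cP$ with $\cP^*(A_i)=x_i$ for all
$i$. The structure $(\Omega,2^\Omega,\cP,\pi)$ of
Section~\ref{s:compl} then satisfies $f$.

Conversely, suppose that $M\models f$, let $\cP$ be the set of measures
of $M$, and put $x_i=\cP^*(\ev{\psi_i})$. Then $x_1=1$ and $x$
satisfies $\bar f$. For $w\in\Omega$, let
$v_w=(1_{A_1}(w),\ldots,1_{A_r}(w))$, and let $K$ be the convex hull of
these finitely many vectors. Grouping the states of $M$ by the
assignment $w$ that they induce shows that, for each $\mu\in\cP$, the
vector $(\mu(\ev{\psi_i}))_{i\le r}$ lies in the compact set
$\{z\in K: z_i\le x_i \text{ for all } i\}$. The supremum of the $j$th
coordinate on this set is therefore $x_j$, and it is attained at some
point $z^j$.

Carath\'eodory's Theorem states that a point in the convex hull of a
subset of a $d$-dimensional affine space is a convex combination of at
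most $d+1$ points of that subset \citep[Section~7.7]{Schrijver}. Since
$K$ lies in the hyperplane $z_1=1$, we can write $z^j=\sum_w y^j_wv_w$
as a convex combination with at most $r$ nonzero weights. Then
$y^j(A_i)=z^j_i$ for all $i$, so $(x,y^j)$ is a solution of $S_j$.
\end{proof}

\section{Proof of the Elimination Lemma}
\label{a:fm}

This is the classical argument, written so that all multipliers are
positive integers.

\begin{proof}[Proof of Lemma~\ref{l:fm}]
It suffices to eliminate a single variable $u$ and then repeat, since a
sum of sums is a sum and solutions can be extended one variable at a
time. Put into $T$ the members of $S$ that do not involve $u$. For each
pair of members $au+p$ and $-bu+q$ of $S$, where $a,b$ are positive
integers and $p,q$ do not involve $u$, also put into $T$ the form
\[
b(au+p)+a(-bu+q)=bp+aq .
\]
Then $T$ is finite, does not involve $u$, and satisfies (a). Fix a
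solution of $T$. The members of $S$ that involve $u$ impose finitely
many lower bounds $u\ge -p/a$ and upper bounds $u\le q/b$. Since
$bp+aq\ge0$ for every pair, no lower bound exceeds an upper bound. So
some real $u$ meets all the bounds (as it also does when bounds of one
or both kinds are absent), which proves (b).
\end{proof}

\end{document}
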